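\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{{\mathbb R}}
\newcommand\Z{{\mathbb Z}}
\newcommand\Ki{\mathcal{K}_{\infty}}
\newcommand\Gammu{\Gamma_{\mu}}
\newcommand\id{\operatorname{id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Computing Decay Points under a Small Gain Condition:\\ Corner Descent and Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The numerical construction of local ISS Lyapunov functions for a network of $N$ systems starts from a decay point of the gain operator $T$, that is, from a vector $w$ with $T(w)\ll w$. The homotopy algorithms used for this task come without a polynomial bound on their cost. We give a descent algorithm that works for every continuous monotone $T$. If the small gain condition holds with gap $\eta>0$ at the points of the cube $[0,r]^N$ that have norm at least $r$, it returns a decay point of norm exactly $r$ after fewer than $2Nr/\eta$ evaluations of $T$. The same iteration verifies the small gain condition. For the maximum norm its worst-case cost is optimal, up to an absolute constant, among black-box algorithms that also verify the condition below $w$ down to norm $r/2$. If no verification is required, we show by reductions to and from the Tarski fixed point problem that, for fixed $N\geq5$ and large $r/\eta$, the optimal number of evaluations is $(\log (r/\eta))^{\Theta(\log N)}$. If the small gain condition is assumed only on the Euclidean ball of radius $r$, deterministic algorithms need a number of evaluations exponential in $N$, even when $r/\eta$ is polynomial in $N$.
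\end{abstract}

\begingroup
\small \textbf{Keywords:} decay point, monotone operator, small gain condition, LISS Lyapunov function, evaluation complexity
\endgroup

\medskip

Small gain theorems reduce the input-to-state stability (ISS) of a network to a property of a monotone operator $T=\Gammu$ on $\R^N_+$, which is formed from the gains of the $N$ subsystems \cite{DRW07,DRW10}. To obtain a Lyapunov function and an estimate of the region of stability from these theorems one needs a \emph{decay point}, a vector $w$ with $T(w)\ll w$, see \cite{DR10}. Under the small gain condition $T(s)\not\geq s$, $s\neq0$, there are decay points of every size. The usual proof rests on the lemma of Knaster, Kuratowski and Mazurkiewicz (KKM).

Apart from special cases, such as linear gains or the maximum formulation \cite{KJ11}, the algorithms have followed this topological proof. R\"uffer and Wirth \cite{RW11} apply a simplicial method of Eaves on a sphere of the $1$-norm, and need the small gain condition only on that sphere. They also show that iterating $T$ need not produce a decay point. Geiselhart and Wirth \cite{GW12} introduce a simplicial fixed point algorithm that is much faster in their experiments. Their main theorem states that it converges to a decay point as the mesh is refined, provided that the gain matrix is irreducible and the small gain condition holds. The Euclidean norm of the result is prescribed approximately. Neither paper gives a bound on the number of pivot steps, and the triangulations have exponentially many simplices. We know of no later complexity bound for this problem with general gain operators.

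In this paper we replace the convergence theorem of \cite{GW12} by a finite termination theorem with an explicit bound, and we determine how far such a bound can be lowered. Let $r$ be the desired norm, and let $\eta$ be the minimum of $\max_i(s_i-T_i(s))$ over the region in which the small gain condition is used. Let $e=(1,\dots,1)^\top$.

\begin{enumerate}
\item Let $T$ be continuous and monotone and satisfy the small gain condition at all $s\in[0,re]$ with $\|s\|\geq r$. Then a decay point of norm exactly $r$ is found with fewer than $2Nr/\eta$ evaluations of $T$. Each scalar gain is evaluated at most $1+2r/\eta$ times, whatever the size of the network. Irreducibility is not needed, and $\eta$ need not be known. The algorithm succeeds if and only if its hypothesis holds, and continuing it verifies the small gain condition down to any positive norm (Theorem~\ref{thm:main}).
\item Among black-box algorithms that also verify the small gain condition below $w$ down to norm $r/2$, the order $Nr/\eta$ is optimal for the maximum norm. For the $p$-norm the optimal order is $N^{1-1/p}r/\eta$, once $r/\eta$ is large in terms of $N$ (Theorem~\ref{thm:cert}).
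\item Without verification, $O((\log(r/\eta))^{\lceil\log_2N\rceil+1})$ evaluations suffice for fixed $N\geq3$. For $N\geq5$ the exponent cannot be smaller than $\lfloor\log_4(3N-2)\rfloor$, even under the hypotheses of \cite{GW12} (Theorems~\ref{thm:fast} and~\ref{thm:loglower}).
\item If the small gain condition is known only on the Euclidean ball of radius $r$, deterministic algorithms need $2^{\Omega(N)}$ evaluations, even when $r/\eta=O(N^3)$ (Theorem~\ref{thm:ball}). So the cube in the first result cannot be replaced by this ball.
\end{enumerate}

The algorithm in the first result starts at the upper corner of the cube and repeatedly halves the largest of the differences $s_i-T_i(s)$. Monotone coordinate iterations are classical, both for Tarski's theorem, where the step count is standard \cite{EPRY20}, and for $Z$-functions \cite{Tam74}. Leaving a margin at every update is familiar from auction algorithms \cite{Ber88}. In small gain theory, paths of decay have been obtained by interpolating iterates of $T$ \cite{DRW10,Ruf10} and of $s\mapsto\max\{b,T(s)\}$ \cite{Kaw25}. What we add is that the shortened steps, started at the corner, must enter the set of strict decay before the norm falls below $r$. In the third result the bounds for Tarski fixed points are due to Chen, Gao, Li, Rubinstein and Yannakakis \cite{CGLRY26}; our part consists of the two reductions.

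Section~\ref{sec:pre} fixes the notation and states the results that we quote. Section~\ref{sec:iss} recalls how decay points enter the stability analysis and formulates the computational problem. The algorithms and the main theorem are in Section~\ref{sec:alg}, and the lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:ex} contains examples.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and conventions}

For $v,w\in\R^N$ we write $v\leq w$ if $v_i\leq w_i$ for all $i$, and $v\ll w$ if $v_i<w_i$ for all $i$. We put $[v,w]=\{s: v\leq s\leq w\}$. Minimum $\wedge$, maximum $\vee$, positive part $(\cdot)_+$ and rounding act componentwise. The unit vectors are $e_i$, and $e$ is the vector of ones of the appropriate length.

Throughout, $\|\cdot\|$ is a norm such that $\|e_i\|=1$ for all $i$ and $\|v\|\leq\|w\|$ whenever $0\leq v\leq w$. Every $p$-norm, $1\le p\le\infty$, is of this kind. For $s\in\R^N_+$ we have
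\begin{equation}\label{eq:norm}
\|s\|_\infty\leq\|s\|\leq\min\{\|s\|_1,\ \|e\|\,\|s\|_\infty\}.
\end{equation}

\subsection{Gain operators and their gap}

A \emph{monotone aggregation function} (MAF) is a continuous function $\mu:\R^N_+\to\R_+$ that vanishes exactly at $0$, satisfies $\mu(s)<\mu(t)$ for $s\ll t$, and tends to infinity with $\|s\|$. Let $\Ki$ be the set of increasing homeomorphisms of $\R_+$. A \emph{gain matrix} $\Gamma=(\gamma_{ij})\in(\Ki\cup\{0\})^{N\times N}$ and MAFs $\mu_1,\dots,\mu_N$ define the \emph{gain operator}
\[
\Gammu(s)_i=\mu_i\big(\gamma_{i1}(s_1),\dots,\gamma_{iN}(s_N)\big).
\]
As in the examples of \cite{GW12}, diagonal gains are allowed. The graph of $\Gamma$ has an edge from $j$ to $i$ if $\gamma_{ij}\neq0$, and $\Gamma$ is \emph{irreducible} if this graph is strongly connected.

Every gain operator is continuous and \emph{monotone}, i.e., it preserves $\leq$. From now on $T:\R^N_+\to\R^N_+$ is any continuous monotone operator. If all components of $T$ are MAFs, we call $T$ a \emph{full gain operator}. In this case $T=\Gammu$ with $\mu_i=T_i$ and with the irreducible matrix all of whose entries are $\id$. Note that
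\begin{equation}\label{eq:full}
s\mapsto S(s)+\delta\|s\|_\infty e
\end{equation}
is a full gain operator whenever $\delta>0$ and $S:\R^N_+\to\R^N_+$ is continuous and monotone with $S(0)=0$.

\begin{definition}
The \emph{gap} of $T$ at $s$ is $g(s)=\max_i\,(s_i-T_i(s))$. The \emph{small gain condition} holds on a set if $T(s)\not\geq s$, equivalently $g(s)>0$, at each of its points. It holds \emph{globally} if it holds on $\R^N_+\setminus\{0\}$. For $0<\rho\leq r$ let
\[
B(\rho,r)=\{s\in[0,re]:\|s\|\geq\rho\},\qquad \eta(\rho,r)=\min_{s\in B(\rho,r)}g(s),
\]
and write $B(r)=B(r,r)$ and $\eta(r)=\eta(r,r)$.
\end{definition}

By compactness, the small gain condition holds on $B(\rho,r)$ if and only if $\eta(\rho,r)>0$. So a positive gap is not an additional assumption. Replacing $T$ by $s\mapsto hT(s/h)$, $h>0$, multiplies radii, gaps and decay points by $h$. We refer to this as \emph{rescaling}.

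\subsection{Known bounds for fixed point problems}

Let $Q(n,d)$ be the least worst-case number of evaluations with which a deterministic algorithm finds a fixed point of a monotone self-map $f$ of $\{0,\dots,n\}^d$. Iterating $f$ shows that there is a fixed point above every $x$ with $x\leq f(x)$, and one below every $x$ with $f(x)\leq x$. Hence, if $p$ is the only fixed point,
\begin{equation}\label{eq:unique}
x\leq f(x)\ \Rightarrow\ x\leq p,\qquad f(x)\leq x\ \Rightarrow\ p\leq x .
\end{equation}

\begin{theorem}[{\cite[Theorems 2 and 3]{CGLRY26}}]\label{thm:tarski}
For fixed $d\geq3$ we have $Q(n,d)=O((\log n)^{\lceil\log_2d\rceil})$. For fixed $d\geq2$, finding a fixed point requires $\Omega((\log n)^{\lfloor\log_4(6d+4)\rfloor})$ evaluations in the worst case, even if it is promised to be unique.
\end{theorem}

\begin{theorem}[\cite{HPV89}, see also \cite{Bab16}]\label{thm:hpv}
There are constants $L\geq1$, $\varepsilon\in(0,1)$ and $c_0>0$ with the following property for all large $d$. A deterministic algorithm that finds $x$ with $\|f(x)-x\|_\infty\leq\varepsilon$ for every $f:[0,1]^d\to[0,1]^d$ with Lipschitz constant $L$ in the maximum norm needs at least $2^{c_0d}$ evaluations in the worst case.
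\end{theorem}

The main theorem, Theorem~\ref{thm:main}, uses neither of these results.

\section{Input-to-state stability and decay points}\label{sec:iss}

Consider a network $\dot x_i=f_i(x_1,\dots,x_N,u)$, $i=1,\dots,N$, whose subsystems have ISS Lyapunov functions $V_i$ with gain operator $T=\Gammu$. Suppose that $\Gamma$ is irreducible, that $w$ is a decay point, and that $T^k(w)\to0$. If $\sigma$ is the polygonal path from $0$ to $w$ through the points $T^k(w)$, then
\[
V(x)=\max_i\sigma_i^{-1}(V_i(x_i))
\]
is a local ISS (LISS) Lyapunov function of the network. We refer to \cite{DR10,GW12} for the definitions and the proof, which are not needed below.

For a decay point $w$ the sequence $T^k(w)$ decreases to a fixed point of $T$, and by induction
\begin{equation}\label{eq:below}
y\leq w,\quad y\leq T(y)\qquad\Rightarrow\qquad y\leq T^k(w)\quad\text{for all }k.
\end{equation}
Thus $T^k(w)\to0$ if and only if the small gain condition holds on $[0,w]\setminus\{0\}$. This requirement is part of \cite[Problem 1]{RW11}. In both \cite{RW11} and \cite{GW12} it is tested by iterating until the norm is below a threshold. We therefore distinguish between finding a decay point and certifying it.

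Our algorithms are deterministic. They know $N$, $r$ and the norm, and they obtain information on $T$ only by \emph{evaluations}, each of which returns the vector $T(s)$ at a chosen point $s$. Arithmetic is exact. Unless stated otherwise, only evaluations are counted.

\begin{definition}\label{def:cert}
Let $0<\rho\leq r$. An algorithm is \emph{$\rho$-certifying} if the following holds for every gain operator with irreducible gain matrix. Whenever the algorithm returns a point $w$, this is a decay point of norm $r$, and the small gain condition holds on $\{s\in[0,w]:\|s\|\geq\rho\}$.
\end{definition}

\begin{remark}
A strictly increasing path of decay points is also available without irreducibility, compare \cite{DRW10,Ruf10}. Put $v^0=w$ and $v^{k+1}=\frac12(v^k+T(v^k))$. By induction $v^{k+1}\ll v^k$, and every $s$ on the segment between these points satisfies $T(s)\leq T(v^k)\ll v^{k+1}\leq s$. The limit of the $v^k$ is a fixed point, so it is $0$ if the small gain condition holds on $[0,w]\setminus\{0\}$.
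\end{remark}

\section{A descent algorithm for computing a decay point}\label{sec:alg}

We state the algorithm in Section~\ref{subsec:cd} and prove the main theorem in Section~\ref{subsec:term}. Section~\ref{subsec:fast} gives a second method, which needs fewer evaluations when the gap is very small.

\subsection{The corner descent algorithm}\label{subsec:cd}

The inputs are the desired norm $r$, the norm $\rho\in(0,r]$ down to which the small gain condition is to be verified, and a number $\theta\in(0,1)$. If only a decay point is wanted, take $\rho=r$. The bounds in the introduction are those for $\theta=\frac12$.

\medskip
\noindent\begin{minipage}{\textwidth}
\textsc{The Corner Descent Algorithm (CD-algorithm)}
\smallskip\hrule\medskip
\textbf{Step (0)} Put $s^0=re$ and $k=0$.

\medskip
\textbf{Step (1)} Evaluate $T(s^k)$, put $g_k=g(s^k)$, and choose an index $i_k$ at which this maximum is attained. If $g_k\leq0$, stop and report that $s^k$ violates the small gain condition.

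\medskip
\textbf{Step (2)} Put $s^{k+1}=s^k-(1-\theta)g_ke_{i_k}$. If $\|s^{k+1}\|<r\leq\|s^k\|$, let $w$ be a point of norm $r$ on the segment from $s^k$ to $s^{k+1}$.

\medskip
\textbf{Step (3)} If $\|s^{k+1}\|<\rho$, return $w$. Otherwise increase $k$ by one and go to Step (1).
\medskip\hrule
\end{minipage}
\medskip

The iterates decrease, and the coordinate changed in iteration $k$ receives the value
\begin{equation}\label{eq:step}
s^{k+1}_{i_k}=T_{i_k}(s^k)+\theta g_k>0 .
\end{equation}
In particular, all evaluations take place in $B(\rho,r)$.

\subsection{Finite termination}\label{subsec:term}

The first lemma shows that a coordinate, once changed, satisfies its decay inequality from then on.

\begin{lemma}\label{lem:keep}
Let $s$ lie on the segment from $s^k$ to $s^{k+1}$, and let $s_i^{k+1}<r$. Then
\[
s_i-T_i(s)\geq\theta\min_{l\leq k}g_l .
\]
\end{lemma}

\begin{proof}
Since $s^0_i=r$, there is a last iteration $l\leq k$ with $i_l=i$. We have $s\leq s^k\leq s^l$. By \eqref{eq:step} and monotonicity,
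\[
s_i\geq s_i^{k+1}=s_i^{l+1}=T_i(s^l)+\theta g_l\geq T_i(s)+\theta g_l .\qedhere
\]
\end{proof}

The second lemma shows that the iterates cannot pass a point at which the small gain condition fails.

\begin{lemma}\label{lem:block}
If $y\in[0,re]$ and $y\leq T(y)$, then $y\leq s^k$ for all iterates $s^k$.
\end{lemma}

\begin{proof}
This holds for $k=0$. If $y\leq s^k$, then \eqref{eq:step} gives $s^{k+1}_{i_k}\geq T_{i_k}(s^k)\geq T_{i_k}(y)\geq y_{i_k}$, and the other coordinates are unchanged.
\end{proof}

The two lemmas give the main theorem.

\begin{theorem}\label{thm:main}
Let $T:\R^N_+\to\R^N_+$ be continuous and monotone, let $0<\rho\leq r$ and $\theta\in(0,1)$. The CD-algorithm returns a point $w$ if and only if the small gain condition holds on $B(\rho,r)$. In this case, with $\eta=\eta(\rho,r)>0$, the following statements hold.
\begin{enumerate}
\item[(i)] $\|w\|=r$ and $T(w)\leq w-\theta\eta(r)e$. In particular, $w$ is a decay point.
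\item[(ii)] Every point $s$ of the polygonal path from $w$ through the subsequent iterates satisfies $T(s)\leq s-\theta\eta e$. This path ends at a point of norm less than $\rho$.
\item[(iii)] Each coordinate is changed fewer than $r/((1-\theta)\eta)$ times, and the number of evaluations of $T$ is less than
\[
\frac{Nr}{(1-\theta)\eta}.
\]
If $T=\Gammu$, each gain $\gamma_{ij}$ has to be evaluated at no more than $1+r/((1-\theta)\eta)$ arguments.
\end{enumerate}
If the small gain condition fails on $B(\rho,r)$, the iterates stop at, or converge to, a point $s^*\in B(\rho,r)$ with $T(s^*)\geq s^*$.
\end{theorem}

\begin{proof}
Suppose that the small gain condition holds on $B(\rho,r)$. Then $g_k\geq\eta>0$ in every iteration, so the algorithm does not stop in Step (1). Each iteration uses one evaluation and lowers one coordinate by at least $(1-\theta)\eta$. The coordinates start at $r$ and remain positive. This proves termination in Step (3) and the first two bounds in (iii). The value $\gamma_{ij}(s_j)$ changes only when $s_j$ does, which gives the last bound.

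The norms $\|s^k\|$ are nonincreasing. The first is at least $r$ and the last is less than $\rho\leq r$. So there is exactly one $l$ with $\|s^{l+1}\|<r\leq\|s^l\|$, and $w$ is defined in this iteration. By \eqref{eq:norm}, \emph{every} coordinate of $s^{l+1}$ is less than $r$. Hence Lemma~\ref{lem:keep} applies to all $i$ and all $k\geq l$, which proves (ii). Since $s^0,\dots,s^l\in B(r)$, we have $g_0,\dots,g_l\geq\eta(r)$, and the case $k=l$ proves (i).

Now suppose that $y\leq T(y)$ for some $y\in B(\rho,r)$. By Lemma~\ref{lem:block} all iterates have norm at least $\|y\|\geq\rho$, so no point is returned. If the algorithm stops in Step (1), the last iterate is the required point $s^*$. Otherwise the iterates decrease to some $s^*\in B(\rho,r)$. From $(1-\theta)\sum_kg_k\leq Nr$ we get $g_k\to0$. Thus $g(s^*)=0$ by continuity, and $T(s^*)\geq s^*$.
\end{proof}

Since $w\leq re$, the CD-algorithm is $\rho$-certifying. Under the global small gain condition assumed in \cite{GW12} it succeeds for all $r$ and $\rho$.

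\begin{remark}\label{rem:main}
(i) The margin in Theorem~\ref{thm:main}(i) is best possible up to the factor $\theta$. For $T(s)=(s-\eta e)_+$, the maximum norm and $r\geq\eta$ we have $\eta(r)=\eta$, while $s-T(s)\leq\eta e$ everywhere.

(ii) Suppose that $g(s)\geq c\|s\|_\infty$ on $[0,re]$ for some $c>0$. Then $\|s^{k+1}\|_1\leq(1-(1-\theta)c/N)\|s^k\|_1$. Evaluations occur only while $\|s^k\|_1\geq\rho$, so their number is at most
\[
1+\frac{N}{(1-\theta)c}\,\ln\frac{Nr}{\rho}.
\]

(iii) Let $N\geq2$, let the $\mu_i$ be sums, let $\Gamma$ have $E$ nonzero entries, and use a $p$-norm and $\theta=\frac12$. A change of $s_j$ affects only the differences $s_i-T_i(s)$ with $i=j$ or $\gamma_{ij}\neq0$. If these differences are kept in a heap, the whole run takes $O((N+E)(\log N)\,r/\eta)$ arithmetic operations and scalar function evaluations. For bounded $r/\eta$ this is almost linear in the size of the network.
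\end{remark}

\subsection{Improvement for small gaps}\label{subsec:fast}

If no certificate is needed, long parts of the descent can be replaced by fixed point computations on a grid. The difficulty is that the fixed point found cannot be chosen, so that we must prevent it from lying far below the sphere $\|s\|=r$. We do this by a lower bound which is chosen by counting the remaining candidates. Counting arguments of this type were used for contractions in \cite{CLY25}.

\begin{theorem}\label{thm:fast}
Let $T$ be continuous and monotone and satisfy the small gain condition on $B(r)$. Given an integer $n\geq3r/\eta(r)$, a point $w$ with $\|w\|=r$ and $T(w)\leq w-(r/n)e$ can be computed with at most
\begin{equation}\label{eq:fast}
\big(1+N^2\ln(n+1)\big)\,Q(n,N)
\end{equation}
evaluations. For fixed $N\geq3$, and without knowledge of $\eta(r)$, a decay point of norm $r$ can be computed with $O\big((\log(3r/\eta(r)))^{\lceil\log_2N\rceil+1}\big)$ evaluations.
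\end{theorem}

\begin{proof}
After rescaling, $r=n$ and $\eta(r)\geq3$. On $G=\{0,\dots,n\}^N$ define the monotone map
\[
F(a)=\big\lceil T\big((a+e)\wedge ne\big)\big\rceil+e\ \geq\ e .
\]
If $a\in G$ and $\|a\|\geq n$, then $(a+e)\wedge ne\in B(r)$, so some component of $T$ at this point is at most $a_i+1-3$. Therefore
\begin{equation}\label{eq:gridgap}
\|a\|\geq n\quad\Rightarrow\quad F_i(a)<a_i\ \text{ for some } i .
\end{equation}

We maintain a point $u\in G$ with $\|u\|\geq n$ and $F(u)\wedge ne\leq u$, starting from $u=ne$. The set $C(u)=\{a\in G: a\leq u,\ \|a\|\geq n\}$ contains $u$. One round proceeds as follows.

For each $i$ let $q_i$ be the largest integer such that at least $|C(u)|/N$ points $a\in C(u)$ satisfy $a_i\geq q_i$. Then $0\leq q\leq u$. For each $i$, fewer than $|C(u)|/N$ of the points satisfy $a_i>q_i$. Hence some $a\in C(u)$ satisfies $a\leq q$, and so $\|q\|\geq n$. Put $\ell=(q-e)_+$ and compute a fixed point $z$ of the monotone self-map
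\begin{equation}\label{eq:clamp}
f(a)=(F(a)\vee\ell)\wedge u
\end{equation}
of $G$. This costs at most $Q(n,N)$ evaluations of $T$. We have $\ell\leq z\leq u$. Moreover $F(z)\wedge ne\leq F(u)\wedge ne\leq u$, and consequently
\begin{equation}\label{eq:inv}
F(z)\wedge ne\leq F(z)\wedge u\leq z .
\end{equation}

\emph{Case 1: $\|z\|<n$.} Then $z\ll ne$ by \eqref{eq:norm}, and \eqref{eq:inv} gives $F(z)\leq z$, hence $T(z+e)\leq z-e$. Since $z+e\geq q$, we have $\|z+e\|\geq n$. So the segment from $z$ to $z+e$ contains a point $w$ of norm $n$. It satisfies $T(w)\leq T(z+e)\leq z-e\leq w-e$, and we return it.

\emph{Case 2: $\|z\|\geq n$.} By \eqref{eq:gridgap} there is an $i$ with $1\leq F_i(z)<z_i$. The equation $z=f(z)$ then forces $z_i=\ell_i>0$, so $z_i=q_i-1$. By the choice of $q_i$,
\[
|C(z)|\leq(1-1/N)\,|C(u)| .
\]
In view of \eqref{eq:inv} we may replace $u$ by $z$ and begin the next round.

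As $1\leq|C(u)|\leq(n+1)^N$ at all times, Case 2 occurs at most $N^2\ln(n+1)$ times. This proves \eqref{eq:fast}.

The assumption on $n$ was used only to show that $z\not\geq q$ in Case 2. For arbitrary $n$, abandon the run if $z\geq q$ occurs. The bound \eqref{eq:fast} remains valid, and every returned point is a decay point of norm $r$. Try $n=2,4,16,256,\dots$, squaring each time. A point is returned for some $n\leq(3r/\eta(r))^2$. Since $\log n$ doubles from run to run, Theorem~\ref{thm:tarski} and a geometric sum give the last claim.
\end{proof}

\begin{remark}
Computing $q$ by counting needs no evaluations, but it is expensive. For the Euclidean norm there is a cheap choice. Let $\Delta=\|u\|_2^2-n^2$, and let $q_i$ be the least nonnegative integer with $u_i^2-q_i^2\leq\Delta/N$. Again $q\leq u$ and $\|q\|_2\geq n$. In Case 2 the nonnegative integer $\Delta\leq Nn^2$ drops by more than $\Delta/N$, so there are $O(N\log(Nn))$ rounds. The reduction then needs a number of operations polynomial in $N$ and $\log n$. Running time bounds for Tarski fixed points, such as the quasipolynomial one of \cite{QP26}, therefore carry over to decay points of prescribed Euclidean norm.
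\end{remark}

For networks with little feedback, the dimension in $Q$ can be reduced. Feedback vertex sets were used in the same way in \cite{GHH21}.

\begin{proposition}\label{prop:fvs}
Let $T=\Gammu$, and let a set $I$ of $\nu\geq1$ vertices be given that meets every cycle of length at least two in the graph of $\Gamma$. Then $Q(n,N)$ in \eqref{eq:fast} can be replaced by $N\lceil\log_2(n+1)\rceil\,(Q(n,\nu)+1)$. For bounded $\nu$ the resulting bound is polynomial in $N$ and $\log n$.
\end{proposition}

\begin{proof}
A fixed point of a monotone self-map $\varphi$ of $\{0,\dots,n\}$ is found by bisection with at most $\lceil\log_2(n+1)\rceil$ evaluations. Keep integers $\alpha\leq\beta$ with $\varphi(\alpha)\geq\alpha$ and $\varphi(\beta)\leq\beta$, starting from $0$ and $n$. While $\alpha<\beta$, let $t=\lfloor(\alpha+\beta)/2\rfloor$, and put $\beta=t$ if $\varphi(t)\leq t$ and $\alpha=t+1$ otherwise. The result depends monotonically on $\varphi$. Indeed, if $\varphi\leq\varphi'$ and the two runs separate, then the run for $\varphi$ takes the lower half.

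Order the vertices outside $I$ so that all edges between distinct ones point forward. Let $f$ be the map \eqref{eq:clamp}. Given $x\in\{0,\dots,n\}^I$, put $a_I=x$ and solve the scalar equations $a_j=f_j(a)$, $j\notin I$, by bisection in this order. Equation $j$ involves only $a_j$ and coordinates that are already known. By induction the resulting vector $a(x)$ is monotone in $x$. So $x\mapsto f_I(a(x))$ is a monotone self-map of $\{0,\dots,n\}^I$, and each of its values costs at most $N\lceil\log_2(n+1)\rceil$ evaluations of $T$. If $x$ is a fixed point of this map, then $a(x)$ is a fixed point of $f$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

All operators constructed in this section are full gain operators. Those in Sections~\ref{subsec:cert} and~\ref{subsec:log} satisfy the small gain condition globally, and hence all hypotheses of the main theorem of \cite{GW12}. The bounds concern algorithms for general aggregation functions. They make no statement about methods that exploit a particular $\mu$.

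\subsection{Gain operators from maps on a grid}

\begin{lemma}\label{lem:grid}
Let $M\geq1$, and let $D:\Z^N_+\to\{0,\dots,M\}^N$ be monotone with $D(a)\not\geq a$ for all $a\neq0$. Then
\[
T(s)=2\int_0^{1/2}D(\lfloor s+te\rfloor)\,dt+\frac{\|s\|_\infty}{8M}\,e
\]
is a full gain operator with
\[
T(s)\geq D(\lfloor s\rfloor)\quad\text{and}\quad g(s)\geq\tfrac14\min\{1,\|s\|_\infty\}\qquad\text{for all }s\in\R^N_+ .
\]
Every decay point $w$ of $T$ satisfies $D(\lfloor w\rfloor)\leq\lfloor w\rfloor$. One evaluation of $T$ needs at most $N+1$ values of $D$.
\end{lemma}

\begin{proof}
We have $D(0)=0$, because $D(D(0))\geq D(0)$. Let $S(s)$ be the integral term. It is monotone, $S(0)=0$, and $S(s)\geq D(\lfloor s\rfloor)$. The integrands for $s$ and $s'$ differ on a set of measure at most $\|s-s'\|_1$, so $S$ is continuous. Thus $T$ is of the form \eqref{eq:full}. Each coordinate of $\lfloor s+te\rfloor$ jumps at most once for $t\in[0,\frac12]$, which gives the count $N+1$. For a decay point, $D(\lfloor w\rfloor)\leq T(w)\leq w$, and the left side is integral.

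It remains to estimate the gap. Let $\tau=\|s\|_\infty$. If $\tau\leq\frac12$, then $S(s)=0$ and $g(s)\geq\frac78\tau$. If $\tau>2M$, then $g(s)\geq\tau-M-\tau/8\geq\frac34$. Finally let $\frac12<\tau\leq2M$. Then $a=\lceil s-\frac12e\rceil\in\Z^N_+$ is nonzero, and $\lfloor s+te\rfloor\leq a$ for $t<\frac12$. For some $i$ we obtain
\[
S_i(s)\leq D_i(a)\leq a_i-1<s_i-\tfrac12 .
\]
Since $\tau/(8M)\leq\frac14$, it follows that $g(s)\geq\frac14$.
\end{proof}

\subsection{Certified decay points}\label{subsec:cert}

We first show that a decay point cannot be certified with fewer evaluations than are needed to iterate $T$ down to the threshold. This holds for each full gain operator separately, not only in the worst case.

\begin{lemma}\label{lem:cert}
If a $\rho$-certifying algorithm, applied to a full gain operator $T$, returns $w$ after $m$ evaluations, then $\|T^m(w)\|\leq\rho$.
\end{lemma}

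\begin{proof}
Suppose that $\|T^m(w)\|>\rho$. By continuity there is a $\lambda\in(0,1)$ such that $S=\lambda T$ satisfies $\|S^m(w)\|>\rho$. Since $S(w)\leq w$, the sequence $S^k(w)$ decreases. Let $P$ be the set of points at which $T$ was evaluated.

Put $y^0=w$. As long as there is a $p\in P$ with $p\geq y^k$ and $S(p)\not\geq y^k$, choose one and put $y^{k+1}=y^k\wedge S(p)$. No $p$ is chosen twice, so the process ends after at most $m$ steps at a point $y\leq w$. By induction $y^k\geq S^k(w)$, because $S(p)\geq S(y^k)\geq S^{k+1}(w)$ and $y^k\geq S^k(w)\geq S^{k+1}(w)$. Hence $\|y\|>\rho$. By construction,
\begin{equation}\label{eq:closed}
p\in P,\quad p\geq y\qquad\Rightarrow\qquad S(p)\geq y .
\end{equation}

Choose $\delta>0$ such that $\|(y-p)_+\|_\infty\geq\delta$ for all $p\in P\cup\{0\}$ with $p\not\geq y$. The function $\psi(s)=(1-\|(y-s)_+\|_\infty/\delta)_+$ is continuous and nondecreasing. It vanishes at these points $p$, in particular at $0$, and it equals $1$ for $s\geq y$. Define
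\[
T'(s)=(1-\lambda)T(s)+\big(S(s)\vee\psi(s)y\big).
\]
Each component of $T'$ is the sum of a MAF and a continuous nondecreasing function vanishing at $0$. So $T'$ is a full gain operator. By \eqref{eq:closed} it agrees with $T$ on $P$, and therefore the algorithm returns $w$ for $T'$ as well. But $T'(y)\geq y$ with $y\in[0,w]$ and $\|y\|>\rho$. This contradicts Definition~\ref{def:cert}.
\end{proof}

\begin{theorem}\label{thm:cert}
Let $\eta>0$ and $r\geq32\|e\|\eta$.
\begin{enumerate}
\item[(i)] There is a full gain operator, satisfying the small gain condition globally and $\eta(r/2,r)\geq\eta$, for which every $(r/2)$-certifying algorithm needs more than
\[
\frac{Nr}{24\,\|e\|\,\eta}
\]
evaluations to return a point.
\item[(ii)] For the $p$-norm this bound equals $\frac1{24}N^{1-1/p}r/\eta$. There is an $(r/2)$-certifying algorithm that returns a point for every continuous monotone $T$ with $\eta(r/2,r)\geq\eta$ after at most $(1+o(1))N^{1-1/p}r/\eta$ evaluations, as $r/\eta\to\infty$ with $N$ fixed.
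\item[(iii)] For the maximum norm, the worst-case cost of the CD-algorithm with $\rho=r/2$ and $\theta=\frac12$ on the operators with $\eta(r/2,r)\geq\eta$ is within a factor $48$ of the optimum, for every $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $n\geq8$ be the largest multiple of $4$ not exceeding $r/(4\|e\|\eta)$. Then $n\geq r/(6\|e\|\eta)$, so it suffices to show that more than $Nn/4$ evaluations are needed. After rescaling, $r=n\|e\|$ and $\eta\leq\frac14$. Consider the ring
\[
D_1(a)=(\min\{a_N,n\}-1)_+,\qquad D_i(a)=\min\{a_{i-1},n\},\quad i=2,\dots,N .
\]
If $D(a)\geq a$, then $a_N\leq\dots\leq a_1\leq(a_N-1)_+$, so $a=0$. Let $T$ be the operator of Lemma~\ref{lem:grid} with $M=n$. On $B(r/2,r)$ we have $\|s\|_\infty\geq n/2\geq1$ by \eqref{eq:norm}, and so $\eta(r/2,r)\geq\frac14\geq\eta$.

Let $w$ be a decay point of norm $r$. By \eqref{eq:norm}, some coordinate of $a=\lfloor w\rfloor$ is at least $n$. From $D(a)\leq a$ we obtain successively $a_N\geq n$, $a_1\geq n-1$ and $a\geq(n-1)e$. Hence $T^k(w)\geq D^k((n-1)e)$ for all $k$. Starting from $je$ with $1\leq j\leq n$, the map $D$ lowers the coordinates by one, one after the other, so that $D^N(je)=(j-1)e$. For $m\leq Nn/4$ it follows that
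\[
T^m(w)\geq T^{Nn/4}(w)\geq\big(\tfrac34n-1\big)e .
\]
As $n\geq8$, this gives $\|T^m(w)\|>r/2$. Now apply Lemma~\ref{lem:cert}.

(ii) Compute a decay point $w$ of norm $r$ as in Theorem~\ref{thm:fast}, with $n=\lceil3r/\eta\rceil$. For fixed $N$ this takes $o(r/\eta)$ evaluations. Then iterate $T$, and return $w$ as soon as $\|T^k(w)\|<r/2$. By \eqref{eq:below} this algorithm is $(r/2)$-certifying. Until it returns, the iterates lie in $B(r/2,r)$ and decrease, so each step lowers the $1$-norm by at least $\eta$. The number of steps is thus at most $\|w\|_1/\eta\leq N^{1-1/p}r/\eta$.

(iii) Here $\|e\|=1$. Compare (i) with the bound $2Nr/\eta$ of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Decay points without a certificate}\label{subsec:log}

Next we show that the exponent in Theorem~\ref{thm:fast} has the right order. The proof pairs a monotone map with its reflection, a device that also appears in \cite{LW26}.

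\begin{theorem}\label{thm:loglower}
Fix $N\geq5$. An algorithm that finds a decay point of norm $r$ for every full gain operator satisfying the small gain condition globally and $r/\eta(r)\leq\kappa$ needs
\[
\Omega\big((\log\kappa)^{\lfloor\log_4(3N-2)\rfloor}\big)
\]
evaluations in the worst case, as $\kappa\to\infty$. In particular, no bound polynomial in $N$ and $\log(r/\eta(r))$ holds for all gain operators.
\end{theorem}

\begin{proof}
Let $d=\lfloor(N-1)/2\rfloor\geq2$, $n=\lfloor\kappa/(4N)\rfloor-1$ and $M=N(n+1)+1$. After rescaling, $r=(n+1)\|e\|<M$. Let $f$ be a monotone self-map of $\{0,\dots,n\}^d$ with the unique fixed point $p$. Then $\hat f(y)=ne-f(ne-y)$ is monotone with the unique fixed point $ne-p$.

Write $a=(x,y,z)\in\Z^d_+\times\Z^d_+\times\Z^{N-2d}_+$, and define the blocks of $D(a)$ by
\[
(D_x(a),D_y(a))=\begin{cases}\big(f(x\wedge ne),\hat f(y\wedge ne)\big)&\text{if }z\neq0,\\(0,0)&\text{if }z=0,\end{cases}
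\qquad
D_z(a)=\begin{cases}0&\text{if }x+y\leq ne,\\Me&\text{otherwise.}\end{cases}
\]
This map is monotone. Suppose that $D(a)\geq a$. If $z\neq0$, then $x,y\leq ne$, and \eqref{eq:unique} gives $x\leq p$ and $y\leq ne-p$. Then $z\leq D_z(a)=0$, a contradiction. So $z=0$, and hence $a=0$. Lemma~\ref{lem:grid} yields a full gain operator $T$ that satisfies the small gain condition globally. On $B(r)$ we have $\|s\|_\infty\geq n+1$. Therefore $\eta(r)\geq\frac14$ and $r/\eta(r)\leq4N(n+1)\leq\kappa$.

Let $w$ be a decay point of norm $r$, and let $a=(x,y,z)=\lfloor w\rfloor$, so that $D(a)\leq a$. All coordinates of $a$ are less than $M$, which forces $x+y\leq ne$. Some coordinate of $a$ is at least $n+1$, and it must then belong to $z$. Thus $z\neq0$, and so $f(x)\leq x$ and $\hat f(y)\leq y$. By \eqref{eq:unique}, $x\geq p$ and $y\geq ne-p$. Together with $x+y\leq ne$ this gives $x=p$.

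Every decay point of norm $r$ therefore reveals $p$. One evaluation of $T$ costs at most $2(N+1)$ evaluations of $f$. Since $6d+4\geq3N-2$, the claim follows from Theorem~\ref{thm:tarski}.
\end{proof}

\subsection{The small gain condition on a ball}

For the Euclidean norm, the CD-algorithm uses the small gain condition at points of norm up to $\sqrt N\,r$. The KKM argument for existence uses it only on the sphere of radius $r$, compare \cite{RW11}. The next theorem shows that the condition on the whole ball of radius $r$ is still too weak for a polynomial bound.

\begin{theorem}\label{thm:ball}
There is a constant $c>0$ such that the following holds for all large $N$. An algorithm that finds a decay point of Euclidean norm $1$ for every full gain operator with
\begin{equation}\label{eq:ball}
g(s)\geq cN^{-3}\|s\|_2\qquad\text{for all }s\in\R^N_+\text{ with }\|s\|_2\leq1
\end{equation}
needs at least $2^{cN}$ evaluations in the worst case.
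\end{theorem}

If the inequality in \eqref{eq:ball} holds on the cube $[0,e]$, then $O(N^4)$ evaluations suffice by Theorem~\ref{thm:main}.

\begin{proof}
Let $d=N-1$, and let $L$, $\varepsilon$, $c_0$ and $f$ be as in Theorem~\ref{thm:hpv}. Put $\alpha=\varepsilon/d^2$ and $\beta=\alpha/(2N)$. For $u\in\R^N_+$ define $x(u)\in[0,1]^d$ by $x(u)_i=\min\{1,du_i\}$, and let
\[
G(u)=\Big(\tfrac1df(x(u)),\ 1-\tfrac1d\|f(x(u))\|_1\Big),\qquad
H(u)=\Big(G(u)-\alpha e-2Ld\,(1-\|u\|_1)\,e\Big)_+ .
\]
Then $G(u)\geq0$, $\|G(u)\|_1=1$ and $\|G(u)-G(u')\|_\infty\leq Ld\|u-u'\|_1$. For $u\leq u'$ we have $\|u'\|_1-\|u\|_1=\|u'-u\|_1$, so $H$ is monotone. It is continuous, and it vanishes for $\|u\|_1\leq\frac12$.

Let $\frac12<\|u\|_1\leq1$. The set $J=\{i:u_i\geq\beta\}$ is nonempty, and
\[
\sum_{i\in J}\big(u_i-G_i(u)\big)\geq\|u\|_1-\tfrac\alpha2-1 .
\]
The right side is negative, so the largest term of the sum is at least as large as the right side. For the corresponding $i\in J$ we have $G_i(u)\leq u_i+\frac\alpha2+(1-\|u\|_1)$, and hence
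\begin{equation}\label{eq:Hgap}
H_i(u)\leq\max\{0,u_i-\tfrac\alpha2\}\leq u_i-\beta .
\end{equation}

With squares and square roots taken componentwise, define
\[
T(s)=\sqrt{H(s^2)}+\tfrac\beta4\|s\|_\infty e .
\]
This is a full gain operator by \eqref{eq:full}. If $\|s\|_2^2\leq\frac12$, then $g(s)=(1-\frac\beta4)\|s\|_\infty\geq\frac\beta4\|s\|_2$. If $\frac12<\|s\|^2_2\leq1$, then \eqref{eq:Hgap} with $u=s^2$ gives $s_i-\sqrt{H_i(s^2)}\geq\frac\beta2$, so $g(s)\geq\frac\beta4$. Thus \eqref{eq:ball} holds for every $c\leq\varepsilon/8$.

Let $w$ be a decay point with $\|w\|_2=1$, and put $u=w^2$. Then $\|u\|_1=1$ and $H(u)\leq u$, so $G(u)-u\leq\alpha e$. The coordinates of $G(u)-u$ sum to zero, which gives $\|G(u)-u\|_\infty\leq d\alpha$. Since $x(G(u))=f(x(u))$, we conclude that
\[
\|f(x(u))-x(u)\|_\infty\leq d\,\|G(u)-u\|_\infty\leq\varepsilon .
\]
One evaluation of $T$ costs one evaluation of $f$. Theorem~\ref{thm:hpv} now gives the claim with $c=\min\{\varepsilon/8,c_0/2\}$.
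\end{proof}

\section{Examples}\label{sec:ex}

The following examples can be checked by hand. We do not report numerical experiments.

\subsection{A reducible network}

Let $T(s)=(s_2+s_3,\ s_1^2/32,\ 0)^\top$. This is a gain operator with sums as aggregation functions. Its gain matrix is reducible, and the small gain condition fails at $(32,32,0)^\top$. So neither hypothesis of the main theorem of \cite{GW12} is satisfied. With the Euclidean norm, $r=\rho=8$ and $\theta=\frac12$, the CD-algorithm runs as follows.
\[
\begin{array}{c|c|c|c|c}
k&s^k&T(s^k)&g_k&i_k\\\hline
0&(8,\,8,\,8)&(16,\,2,\,0)&8&3\\
1&(8,\,8,\,4)&(12,\,2,\,0)&6&2\\
2&(8,\,5,\,4)&(9,\,2,\,0)&4&3\\
3&(8,\,5,\,2)&(7,\,2,\,0)&3&2\\
4&(8,\,3.5,\,2)&(5.5,\,2,\,0)&2.5&1
\end{array}
\]
The next iterate $(6.75,\,3.5,\,2)$ has norm less than $8$. After five evaluations we obtain
\[
w=(\sqrt{47.75},\,3.5,\,2)^\top\gg(5.5,\,47.75/32,\,0)^\top=T(w),\qquad\|w\|_2=8 .
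\]
By Theorem~\ref{thm:main}, the same five evaluations prove the small gain condition on all of $B(8)$.

\subsection{Operators with an unknown direction of decay}

Suppose that $T(tv)\leq\lambda tv$ for all $t\geq0$, where $v\gg0$ and $\lambda\in(0,1)$ are not known. Every nonnegative matrix with spectral radius less than one has this property. Let $\chi=\max_iv_i/\min_iv_i$. Given $s$, let $t=\max_is_i/v_i$ be attained at $i$. Then $s\leq tv$, and
\[
s_i-T_i(s)\geq(1-\lambda)tv_i\geq(1-\lambda)\|s\|_\infty/\chi .
\]
By Remark~\ref{rem:main}(ii) with $\rho=r$ and $\theta=\frac12$, a decay point of any prescribed norm is found with at most $1+2\chi N\ln N/(1-\lambda)$ evaluations. This bound does not depend on $r$.

\subsection{A biochemical control circuit}

The circuit model studied in \cite{GW12} is a ring of $N$ subsystems. Its perturbed version, with $N=3$, has additional diagonal gains and an edge from the first to the third subsystem. In both cases every cycle of length at least two passes through the first vertex. Proposition~\ref{prop:fvs} applies with $\nu=1$, and $Q(n,1)\leq\lceil\log_2(n+1)\rceil$ by bisection. So for arbitrary nonlinear gains on these graphs that satisfy the small gain condition on $B(r)$, a decay point of norm $r$ is found with $O(N^3\log^3(3r/\eta(r)))$ evaluations.

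\section{Conclusions}

Under the small gain condition on a cube, a decay point of prescribed norm can be computed without a triangulation and without irreducibility, with a number of evaluations linear in $N$ and in $r/\eta$. If the small gain condition has to be verified as well, the linear dependence on $r/\eta$ cannot be avoided by black-box methods, and for the maximum norm the CD-algorithm is optimal up to a constant. If only the decay point is wanted, the dependence on $r/\eta$ is polylogarithmic in fixed dimension, with an exponent of order $\log N$.

Two questions remain open. The exponents in Theorems~\ref{thm:fast} and~\ref{thm:loglower} differ by a factor of about two, as do the bounds quoted in Theorem~\ref{thm:tarski}. Moreover, for the Euclidean norm, the small gain condition on the ball of radius $\sqrt N\,r$ gives a bound polynomial in $N$ and $r/\eta$, whereas the ball of radius $r$ does not. We have not determined what happens for the radii in between.

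\end{document}
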